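\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\osc}{\operatorname{osc}}

\title{Posterior concentration rates need not transfer\\ from densities to Aalen multiplicative intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donnet, Rivoirard, Rousseau and Scricciolo showed that the usual sufficient conditions for posterior concentration in density estimation remain sufficient, with minor changes, for Aalen counting processes. We show that these conditions cannot be replaced by the density estimation rate that they imply. We construct one prior whose posterior adaptively attains the minimax $L_1$ rate at every positive H\"older density on $[0,1]$. Used for the shape of a hazard rate, the same prior is $L_1$-inconsistent at every positive H\"older hazard, with or without right-censoring, although a positive fraction of the subjects is at risk throughout. More generally, at a smooth positive intensity, the rate exponent of a prior can be any Baire class one function from a compact family of normalized exposures to $[0,1/2)$, and no other such function. For polynomial rates and exposures of order $n$, an exponentially small remainder in the density model restores the transfer. We find the sharp threshold for this remainder in terms of the ratio of the largest to the smallest exposure.
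\end{abstract}

\section{Introduction}\label{intro}

The multiplicative intensity model of Aalen \cite{aalen} gives a common description of Poisson processes, censored lifetimes and transitions of Markov processes; see \cite{abgk}. Events occur at rate $Y_t\lambda(t)$, where the exposure $Y$ is observed and the function $\lambda$ is unknown. Bayesian methods for this model are often borrowed from density estimation, following an analogy put forward by Lo and Weng \cite{loweng}.

Donnet, Rivoirard, Rousseau and Scricciolo \cite{drrs} turned the analogy into a theorem. They write $\lambda$ as a mass times a probability density and give the two factors independent priors. If the prior on the density satisfies prior mass and entropy conditions close to those of Ghosal, Ghosh and van der Vaart \cite{ggv}, then the posterior on $\lambda$ contracts in $L_1$ at the corresponding rate. Further positive results cover Poisson intensities \cite{bsz,dfg}, empirical Bayes procedures \cite{drrs2} and hazard rates \cite{dpp,cvdp}. They too start from structural conditions on the prior.

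The strongest form of the theorem of \cite{drrs} would dispense with such conditions: a prior that attains a rate in density estimation would attain it in Aalen models. This is plausible. For constant exposure, the posterior on the normalized intensity is exactly a density posterior. For exposure of order $n$, the data lie between two Poisson experiments of size of order $n$. One may also assume good behaviour at all smooth densities, so as to include the distribution of the observed event times.

We show that this statement is false, and determine how it can be repaired.
\begin{itemize}
\item One prior can have the minimax rate at every positive H\"older density and be inconsistent at every positive H\"older intensity, in every regular Aalen model with non-constant limiting exposure (Corollary~\ref{cor:main}). Regularity, defined below, asks that $Y/n$ have bounded variation and converge uniformly to a function bounded away from zero. The prior puts the usual amount of mass on sup-norm neighbourhoods of each of these truths.
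\item Any prior can be modified so that, at admissible truths and in regular models where it had a polynomial rate, it keeps that rate, takes a prescribed slower rate, or becomes inconsistent. The choice is governed by an arbitrary Baire class one function of the truth and of the distribution of the event times (Theorem~\ref{th:universal}). The restriction to Baire class one is necessary (Corollary~\ref{cor:baire}).
\item Suppose that, in the density model, the denominator of the posterior is at least $e^{-An^\gamma}$, and its numerator outside a ball of radius of order $n^{-(1-\gamma)/2}$ is at most $e^{-Bn^\gamma}$. The rate then transfers to all exposures between $m_1n$ and $m_2n$ if $B/A>(m_2/m_1)^\gamma$. This threshold cannot be lowered (Theorem~\ref{th:threshold}).
\end{itemize}

The closest earlier work is Barron's example of inconsistency under Kullback--Leibler support \cite{barron,bsw}. We take two ideas from it: rapid random oscillations are invisible to the marginal likelihood, and a prior that is thin near the truth has a marginal likelihood with a controllable decay. Bariletto and Walker \cite{bw} describe that example as the only known one of its kind, and note that it fails at a single member of its model. The priors of Section~\ref{sec:ill}, apart from the last, are not aimed at a particular truth. Our new ingredient is a hyperparameter that learns the distribution of the event times, through a proper scoring rule built into the likelihood. This lets the prior behave differently under different observation schemes.

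Censoring is known to cause inconsistency in a different, undominated setting, namely Pruitt's example of a Dirichlet process with bivariate data; see \cite{ghmr}. The special role of exponential remainders goes back to Barron's characterization of exponential consistency by tests \cite{barron,cr}. Topological restrictions on what can be learned in the limit appear in \cite{dp}.

The two theorems are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ill}. Section~\ref{sec:proofs} derives them from two propositions, which are proved in Section~\ref{sec:aux}. Section~\ref{sec:app} contains the proofs of the lemmas.

\subsection{Notation and set-up}\label{sec:setup}

Let $\mathcal F_1$ be the set of probability densities on $[0,1]$ and let $\mathcal F=\{\lambda=M\bar\lambda:M>0,\ \bar\lambda\in\mathcal F_1\}$. Priors never depend on $n$. The true intensity $\lambda_0=M_0\bar\lambda_0$ is assumed throughout to be positive almost everywhere. We call it \emph{admissible} if it is bounded and is either non-increasing or H\"older continuous of some positive order.

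In an \emph{Aalen model} we observe, for each $n$, a non-negative predictable process $Y$ and a counting process $N$ on $[0,1]$ with intensity $Y_t\lambda_0(t)$. The points of $N$ are $X_1,\dots,X_K$. The posterior is proportional to $L(\lambda)\,\d\pi(\lambda)$, where
\begin{equation}\label{lik}
L(\lambda)=\prod_{i=1}^K\frac{\lambda(X_i)}{\lambda_0(X_i)}\,
\exp\Big\{-\int_0^1(\lambda-\lambda_0)(t)\,Y_t\,\d t\Big\}.
\end{equation}
We always assume that, for some constants $0<m_1\le m_2$,
\begin{equation}\label{bounds}
\P\big(m_1n\le Y_t\le m_2n\text{ for all }t\big)\to1 .
\end{equation}
The model is \emph{regular} if there is a deterministic function $\mu$, bounded above and away from zero, such that
\begin{equation}\label{regular}
\sup_t|Y_t/n-\mu(t)|=O_P(1/\log n),\qquad \TV(Y)=O_P(n).
\end{equation}
Here $\TV$ is the total variation on $[0,1]$. The process $Y$ may depend on the past of $N$, and $\mu$ may depend on $\lambda_0$.

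\paragraph{Poisson processes.} The choice $Y=n\mu$ is regular if $\mu$ has bounded variation and is bounded away from zero.

\paragraph{Survival analysis.} Let $T_1,\dots,T_n$ be i.i.d.\ lifetimes with hazard $\lambda_0$ on $[0,1]$. Let $T_1',\dots,T_n'$ be i.i.d.\ positive censoring times, independent of the lifetimes, with $\P(T_1'\ge1)>0$. Then $Y_t=\sum_i\one\{T_i\wedge T_i'\ge t\}$. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, the model is regular with
\begin{equation}\label{survival}
\mu(t)=\P(T_1'\ge t)\exp\Big(-\int_0^t\lambda_0\Big).
\end{equation}
This function is strictly decreasing, even without censoring.

\paragraph{The density model.} Here $K=n$, the $X_i$ are i.i.d.\ with density $\bar\lambda_0$, and priors live on $\mathcal F_1$. Formula \eqref{lik} remains valid with the conventions $M=M_0=1$, $Y\equiv n$ and $\mu\equiv1$. A \emph{regular model} means either a regular Aalen model or the density model.

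\medskip
A statement holds \emph{a posteriori} if its posterior probability tends to one in probability. The posterior \emph{contracts at rate} $v_n$ if $\|\lambda-\lambda_0\|_1\le Jv_n$ a posteriori for some constant $J$. It has \emph{limiting error} $\ell$ if, for every $\epsilon>0$, we have $|\,\|\lambda-\lambda_0\|_1-\ell\,|\le\epsilon$ a posteriori. It has \emph{exponent} $\kappa_0$ if, for every $\epsilon>0$,
\[
n^{-\kappa_0-\epsilon}\le\|\lambda-\lambda_0\|_1\le n^{-\kappa_0+\epsilon}\quad\text{a posteriori.}
\]
A \emph{standard mass prior} $\pi_M$ is one with a positive continuous density on $(0,\infty)$. The constant $C$ does not depend on $n$ and may change from line to line. We shall use the elementary inequalities
\begin{equation}\label{elementary}
|M-M_0|\le\|\lambda-\lambda_0\|_1,\qquad M_0\|\bar\lambda-\bar\lambda_0\|_1\le2\|\lambda-\lambda_0\|_1 .
\end{equation}

\section{Posterior contraction rates as functions of the exposure}\label{sec:main}

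Let $\mathcal D$ be the set of non-decreasing functions from $[0,1]$ to $[0,1]$, viewed as a compact subset of $L_2[0,1]$. Give $\mathcal Z=[0,\infty)\times\mathcal D\times\mathcal D$ the sum metric. A truth and a regular model determine a point $z_0=(M_0,G_0,F_0)\in\mathcal Z$ through
\[
G_0(t)=\int_0^t\bar\lambda_0,\qquad F_0(t)=\frac{\int_0^t\mu\lambda_0}{\int_0^1\mu\lambda_0}.
\]
Thus $F_0$ is the limiting distribution function of the event times. The point $z_0$ determines $\lambda_0$, and determines $\mu$ almost everywhere up to a constant factor.

A real function on a metric space is of \emph{Baire class one} if it is a pointwise limit of continuous functions. Indicators of closed sets are examples.

We say that a prior $\pi$ \emph{has the polynomial rate} $v_n$, at a given truth and in a given model, if its posterior contracts at rate $v_n$ and, for some $\delta\in(0,1)$,
\begin{equation}\label{poly}
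\sqrt{\log n/n}\le v_n\le n^{-\delta}\ \text{ for large }n,\qquad
\P\Big(\int L\,\d\pi\ge e^{-n^{1-\delta}}\Big)\to1 .
\end{equation}
The last requirement is weaker than the bound $\int L\,\d\pi\ge e^{-Cnv_n^2}$ on which proofs of contraction usually rest.

\begin{thm}\label{th:universal}
Let $\pi$ be any prior on $\mathcal F$ and let $\kappa:\mathcal Z\to\mathbb R$ be of Baire class one. There is a prior $\pi^*$ with the following properties, at every admissible truth and in every regular model for which $\pi$ has a polynomial rate $v_n$.
\begin{itemize}
\item[(a)] If $\kappa(z_0)>1/2$, the posterior of $\pi^*$ contracts at rate $v_n$.
\item[(b)] If $\kappa(z_0)<0$, it has limiting error $M_0/2$.
\item[(c)] If $\kappa(z_0)\ge0$ and $n^{\kappa(z_0)+\delta'}v_n\to0$ for some $\delta'>0$, it has exponent $\kappa(z_0)$.
\end{itemize}
If $\pi=\pi_M\otimes\pi_1$ and $\kappa$ does not depend on its first argument, then $\pi^*=\pi_M\otimes\pi_1^*$, where $\pi_1^*$ depends only on $\pi_1$ and $\kappa$.
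\end{thm}

The second theorem identifies information about the density model that does suffice. For a prior $\pi_1$ on $\mathcal F_1$ and i.i.d.\ observations with density $\bar\lambda_0$, put
\[
\mathcal E_n(U)=\int_U\prod_{i=1}^n\frac{f(X_i)}{\bar\lambda_0(X_i)}\,\d\pi_1(f),\qquad U\subset\mathcal F_1 .
\]
Let $0<\gamma<1$ and $0<A<B$. Set $v_n=n^{-(1-\gamma)/2}$, so that $nv_n^2=n^\gamma$. We say that $\pi_1$ is \emph{of type} $(\gamma,A,B)$ at $\bar\lambda_0$ if, for some $J$ and with probability tending to one,
\begin{equation}\label{type}
\mathcal E_n(\mathcal F_1)\ge e^{-An^\gamma},\qquad
\mathcal E_n\big(\|f-\bar\lambda_0\|_1>Jv_n\big)\le e^{-Bn^\gamma}.
\end{equation}
The density posterior then contracts at rate $v_n$, with remainder at most $e^{-(B-A)n^\gamma}$.

\begin{thm}\label{th:threshold}
Let $\gamma,A,B,v_n$ be as above and let $\pi_M$ be a standard mass prior.
\begin{itemize}
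\item[(i)] Consider an Aalen model satisfying \eqref{bounds}, and assume that
\[
B/A>(m_2/m_1)^\gamma .
\]
For every $\pi_1$ of type $(\gamma,A,B)$ at $\bar\lambda_0$, the posterior of $\pi_M\otimes\pi_1$ contracts at rate $v_n$, and \eqref{poly} holds.
\item[(ii)] Consider an admissible truth and a regular Aalen model with continuous $\mu$, and assume that
\[
B/A<(\max\mu/\min\mu)^\gamma .
\]
There is a prior $\pi_1^*$ of type $(\gamma,A,B)$ at $\bar\lambda_0$ such that $\|\lambda-\lambda_0\|_1\ge M_0/5$ a posteriori under $\pi_M\otimes\pi_1^*$.
\end{itemize}
\end{thm}

\begin{rmk}
In a regular model, \eqref{bounds} holds for all $m_1<\inf\mu$ and $m_2>\sup\mu$. So $(\max\mu/\min\mu)^\gamma$ is the exact threshold for each individual truth and model covered by (ii). The case of equality is not treated. If \eqref{type} holds for a fixed $A$ and every $B$, with $J$ depending on $B$, then the rate transfers to all models satisfying \eqref{bounds}.
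\end{rmk}

\begin{rmk}
The modified priors are counterexamples and are not meant for use. They live on oscillating step functions, even when $\pi$ lives on smooth or monotone functions. The failure concerns the $L_1$ loss studied in \cite{drrs}, and not the cumulative intensity. All statements are in probability, at a fixed truth.
\end{rmk}

\section{Illustrations with different observation schemes}\label{sec:ill}

Let $C^\alpha_+$ be the set of functions on $[0,1]$ that have H\"older regularity $\alpha>0$ and a positive minimum. We apply Theorem~\ref{th:universal} to the prior of the following lemma. It is obtained by standard arguments, given in Section~\ref{sec:app} for completeness.

\begin{lem}\label{lem:base}
There is a discrete prior $\pi_1$ on $\mathcal F_1$ such that the following hold for every $\alpha>0$ and every density $\bar\lambda_0\in C_+^\alpha$.
\begin{itemize}
\item[(a)] For all small $\epsilon$, it has an atom $g$ with $\|\log(g/\bar\lambda_0)\|_\infty\le\epsilon$ and $\pi_1\{g\}\ge\exp(-C\epsilon^{-1/\alpha})$.
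\item[(b)] For some $A$, it is of type $(1/(2\alpha+1),A,B)$ at $\bar\lambda_0$ for every $B>A$.
\end{itemize}
\end{lem}

This prior has the polynomial rate $n^{-\alpha/(2\alpha+1)}$ in the density model. By Theorem~\ref{th:threshold}(i), its product with any standard mass prior has the same polynomial rate in every regular Aalen model, at every $\lambda_0\in C_+^\alpha$.

\subsection{Densities and hazard rates}

\begin{cor}\label{cor:main}
There is a prior $\pi_1^*$ on $\mathcal F_1$ such that the following hold for every $\alpha>0$, every $\lambda_0\in C^\alpha_+$ and every standard mass prior $\pi_M$.
\begin{itemize}
\item[(a)] In the density model with truth $\bar\lambda_0$, the posterior of $\pi_1^*$ contracts at rate $n^{-\alpha/(2\alpha+1)}$.
\item[(b)] In every regular Aalen model whose $\mu$ is not almost everywhere constant, the posterior of $\pi_M\otimes\pi_1^*$ has limiting error $M_0/2$. This includes all the survival models of Section~\ref{sec:setup}.
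\item[(c)] For all small $\epsilon$, we have $\pi_1^*\big(\|\log(f/\bar\lambda_0)\|_\infty\le\epsilon\big)\ge\exp(-C\epsilon^{-1/\alpha})$.
\end{itemize}
Another prior has limiting error $1/2$ in the setting of (a) and contracts at rate $n^{-\alpha/(2\alpha+1)}$ in the setting of (b).
\end{cor}

The proof is in Section~\ref{sec:proofs}. By (c), the entropy conditions of \cite{drrs} cannot be replaced by optimal behaviour in the density model, even if the prior mass condition is kept and strengthened to the sup-norm.

\subsection{Complete and censored lifetimes}

If the prior need not be a product, it can also distinguish one survival experiment from another. Arbitrarily light censoring can then destroy consistency, or restore it.

\begin{cor}
There is a prior on $\mathcal F$ such that, for every $\alpha>0$ and every hazard $\lambda_0\in C_+^\alpha$, the posterior in the survival model of Section~\ref{sec:setup} contracts at rate $n^{-\alpha/(2\alpha+1)}$ if $\P(T_1'<1)=0$, and has limiting error $M_0/2$ if $\P(T_1'<1)>0$. For another prior, the two conclusions are exchanged.
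\end{cor}

\begin{proof}
The set $\mathcal C=\{(M,G,F):(1-e^{-M})F=1-e^{-MG}\}$ is closed in $\mathcal Z$. By \eqref{survival}, $z_0\in\mathcal C$ if and only if $\P(T_1'\ge t)$ is constant for almost all $t\in(0,1)$. This means that $\P(T_1'<1)=0$. Apply Theorem~\ref{th:universal} to $\pi_M\otimes\pi_1$, with $\pi_1$ from Lemma~\ref{lem:base} and $\kappa=\pm(2\one_{\mathcal C}-1)$.
\end{proof}

\subsection{The possible rate exponents}

Fix a positive $\lambda_0\in C^\infty[0,1]$ and $\rho>1$. Let $\mathcal K$ be the set of functions $\mu$ with
\[
1/\rho\le\mu\le\rho,\qquad \TV(\mu)\le\rho,\qquad \int\mu\bar\lambda_0=1 .
\]
We give $\mathcal K$ the $L_1$ metric, for which it is compact by Helly's theorem.

\begin{cor}\label{cor:baire}
For a function $\kappa:\mathcal K\to[0,1/2)$, the following are equivalent.
\begin{itemize}
\item[(a)] There is a prior whose posterior has exponent $\kappa(\mu)$ at $\lambda_0$ in the model $Y=n\mu$, for every $\mu\in\mathcal K$.
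\item[(b)] The function $\kappa$ is of Baire class one.
\end{itemize}
The prior in (a) can be taken to be a product with any standard mass prior.
\end{cor}

\begin{proof}
Assume (b). The map $\mu\mapsto F_0$ is continuous and injective, so it identifies $\mathcal K$ with a compact subset of $\mathcal D$. Take continuous functions converging pointwise to $\kappa$. Extend the $l$th to $\mathcal D$ by Tietze's theorem and multiply it by $(1-l\operatorname{dist}(\cdot,\mathcal K))_+$. The limit is a Baire class one extension of $\kappa$, which we regard as a function of the third coordinate of $\mathcal Z$. Apply Theorem~\ref{th:universal}(c) to $\pi_M\otimes\pi_1$, with $\pi_1$ from Lemma~\ref{lem:base}. Its hypothesis holds for each $\mu$, since we may choose $\alpha$ with $\alpha/(2\alpha+1)>\kappa(\mu)$.

Assume (a), and call the prior $\pi$. Truncate $-\log\|\lambda-\lambda_0\|_1/\log n$ to $[0,1]$, and let $\kappa_n(\mu)$ be the expectation of its posterior mean. Then $\kappa_n\to\kappa$ pointwise, and it suffices to show that $\kappa_n$ is continuous.

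The laws of $N$ for $\mu\in\mathcal K$ are mutually absolutely continuous, and depend continuously on $\mu$ in total variation. The likelihood $\prod_i\lambda(X_i)e^{-n\int\mu\lambda}$ is continuous in $\mu\in\mathcal K$. It is bounded by $\prod_i\lambda(X_i)e^{-nM/\rho}$, which is $\pi$-integrable for almost every configuration because it is itself a Poisson likelihood. Whether the integral of the likelihood vanishes does not depend on $\mu$; when it does, we take the posterior to be the prior. Dominated convergence now gives the continuity of $\kappa_n$.
\end{proof}

\section{Proofs}\label{sec:proofs}

In Aalen models we may assume that the bounds in \eqref{bounds} hold surely. Indeed, let $I_t=\one\{m_1n\le Y_t\le m_2n\}$ and let $N'$ be an independent Poisson process with intensity $m_1n\lambda_0$. Replace $Y$ by $IY+(1-I)m_1n$ and $\d N$ by $I\,\d N+(1-I)\,\d N'$. The result is an Aalen model that coincides with the original one with probability tending to one.

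Both counterexamples are instances of one construction. Start from a prior $\pi$, whose draws we write as $Mg$ with $g\in\mathcal F_1$. For each \emph{level} $j\ge1$, divide $[0,1]$ into $q_j$ equal \emph{cells}, where $q_j$ is a power of two. Let $H_j$ be the operator that averages over each cell, and put
\[
\omega_j(g)=\|g-H_jg\|_1+\max_{\text{cells }I}\int_Ig .
\]
This quantity is at most $3$ and tends to zero as $q_j\to\infty$. By dominated convergence we can choose $q_j$, using only the law of $g$, so large that
\begin{equation}\label{tau}
\int\omega_j(g)\,\d\pi\le\tau_j:=\exp(-e^{2j^2}).
\end{equation}
In particular $1/q_j\le\tau_j$. At sample size $n$, a level is \emph{high} if $j>\sqrt{\log n}$, and \emph{low} otherwise. Note that $\sum_{j\text{ high}}\tau_j\le2e^{-n^2}$.

On the four quarters of each cell of level $j$, let $r_j$ take the values $(-1,-1,1,1)$ and let $s_j$ take the values $(-1,1,-1,1)$. The construction has two further inputs.
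\begin{itemize}
\item A hyperparameter $\theta$ with law $w$, independent of $(M,g)$. It determines a level $j$ and a \emph{profile} $a:[0,1]\to[0,1]$, constant on the cells of level $j$, with $\TV(a)\le2$. We require $\int ag\ge c_0$ almost surely, for a constant $c_0>0$.
\item A measurable \emph{amplitude} $\sigma=\sigma(M,g,\theta)\in[0,1/2]$.
\end{itemize}
Let $\zeta$ be a step function whose values on the cells of level $j$ are independent uniform signs. We define $\pi^*$ as the law of
\begin{equation}\label{construction}
\lambda=Mf,\qquad f=(H_jg)\,(1+e^{-j/2}a\,r_j)\,(1+\sigma\zeta s_j).
\end{equation}
The function $f$ is non-negative and has the same integral as $g$ over every cell. Hence $f\in\mathcal F_1$.

On a half-cell, $u=e^{-j/2}ar_j$ is constant, and the mean of $|(1+u)(1+\sigma\zeta s_j)-1|$ equals $\max\{|u|,\sigma(1+u)\}$. Averaging over the two halves gives, for every $\zeta$,
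\begin{equation}\label{amplitude}
\sigma\le\|f-H_jg\|_1\le\sigma+e^{-j/2}.
\end{equation}
An admissible truth satisfies, for some $\beta\in(0,1]$,
\begin{equation}\label{osc}
q_j^{-1}\sum_{\text{cells }I}\osc_I\lambda_0\le Cq_j^{-\beta},
\end{equation}
where $\osc_I$ denotes the oscillation on $I$. The left side bounds both $\|H_j\lambda_0-\lambda_0\|_1$ and $|\int r_j\lambda_0|$. Since $H_j$ is a contraction in $L_1$, we obtain
\begin{equation}\label{error}
\big|\,\|\lambda-\lambda_0\|_1-M\sigma\,\big|\le Me^{-j/2}+\|Mg-\lambda_0\|_1+Cq_j^{-\beta}.
\end{equation}

So it is enough to know the posterior of $(M,g,\theta)$. Its density with respect to $\pi\otimes w$ is proportional to $E_\zeta L(Mf)$, where $E_\zeta$ averages over the signs. The first proposition says that this density nearly factorizes and nearly ignores $\sigma$. Put
\[
R(\theta)=\prod_{i=1}^K\big(1+e^{-j/2}a(X_i)r_j(X_i)\big).
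\]

\begin{prop}\label{prop:factor}
Consider an admissible truth and a regular model.
\begin{itemize}
\item[(i)] For every $\delta\in(0,1)$, with probability tending to one,
\[
\iint\big|E_\zeta L(Mf)-\one\{j\text{ high}\}\,L(Mg)R(\theta)\big|\,\d\pi\,\d w\le e^{-n^{1-\delta}}.
\]
\item[(ii)] There are random variables $\Xi_n=O_P(1)$ such that, for all $\theta$ of high level and with $x_j=ne^{-j}$,
\[
\Big|\log R(\theta)+\frac{e^{-j}}2\sum_{i=1}^Ka(X_i)^2\Big|\le\Xi_n\big(1+x_j^{3/5}+x_je^{-j/2}\big).
\]
\end{itemize}
\end{prop}

The second proposition compares an Aalen model with density models of two sample sizes.

\begin{prop}\label{prop:compare}
Consider an Aalen model satisfying \eqref{bounds} and a prior $\pi=\pi_M\otimes\pi_1$ with $\pi_M$ standard. Fix $\epsilon\in(0,1)$ and let
\[
k_1=\lfloor(1-\epsilon)m_1M_0n\rfloor,\qquad k_2=\lceil(1+\epsilon)m_2M_0n\rceil .
\]
Let $U_n\subset\mathcal F_1$ and $b_n,b_n'>0$ be deterministic. Suppose that $\mathcal E_{k_1}(U_n)\le b_n$ and $\mathcal E_{k_2}(\mathcal F_1)\ge b_n'$ with probability tending to one. Then, with probability tending to one,
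\[
\int_{\{\bar\lambda\in U_n\}}L\,\d\pi\le nb_n,\qquad \int L\,\d\pi\ge b_n'/n .
\]
Moreover, $|M-M_0|\le C\|\bar\lambda-\bar\lambda_0\|_1+2n^{-1/2}\log n$ a posteriori.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
\emph{Step 1: the prior.} There are functions $\kappa_j$ on $\mathcal Z$ that converge pointwise to $\kappa$, with $\kappa_j$ being $j^{1/7}$-Lipschitz. To obtain them, take continuous functions converging to $\kappa$, and approximate the $l$th within $1/l$ on the compact set $\{M\le l\}$ by a Lipschitz function. Then start the sequence with the zero function and repeat each term sufficiently often. If $\kappa$ does not depend on $M$, replace $\kappa_j$ by $\kappa_j(1,\cdot,\cdot)$.

Let $b=\lceil\sqrt j\rceil$. Let $\mathcal D_j$ consist of the elements of $\mathcal D$ that are constant on each interval $[(l-1)/b,l/b)$ and take values in $\{0,1/b,\dots,1\}$. Then $|\mathcal D_j|\le4^b$, and every element of $\mathcal D$ is within squared $L_2$ distance $2j^{-1/2}$ of $\mathcal D_j$.

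Under $w$, let $\theta=(j,F)$, where $j$ has probability proportional to $e^{-j^2}$ and $F$ is uniform on $\mathcal D_j$. We use the continuous ranked probability score (see \cite{gr}),
\[
S(F,t)=\int_0^1\big(F(x)-\one\{t\le x\}\big)^2\d x .
\]
It lies in $[0,1]$ and is $1$-Lipschitz in $t$. Writing $t'$ for the left endpoint of the cell containing $t$, and $G$ for the distribution function of $g$, set
\begin{equation}\label{choice}
a(t)=\tfrac12\sqrt{1+S(F,t')},\qquad
\sigma=\tfrac12\min\big\{1,e^{-j\kappa_j(M,G,F)}\big\}.
\end{equation}
The requirements of the construction hold with $c_0=1/2$. The assertion about product priors is clear.

\emph{Step 2: the likelihood of $\theta$.} Let $\hat F$ be the empirical distribution function of the $X_i$. Doob's inequality and \eqref{regular}, or the DKW inequality in the density model, give
\begin{equation}\label{empirical}
K/n\to\int\mu\lambda_0>0\ \text{ in probability},\qquad \|\hat F-F_0\|_\infty=O_P(1/\log n).
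\end{equation}
With $V=\int\hat F(1-\hat F)$, we have the identity
\[
K^{-1}\sum_iS(F,X_i)=V+\|F-\hat F\|_2^2\in[0,1].
\]
Replacing each $X_i$ by the left endpoint of its cell changes the sum by at most $K/q_j$. Put $y_j=Ke^{-j}$. By Proposition~\ref{prop:factor}(ii), uniformly over high $j$ and $F\in\mathcal D_j$,
\begin{equation}\label{score}
\log R(j,F)=-\frac{y_j}8\big(1+V+\|F-\hat F\|_2^2\big)+O_P(1)\big(1+y_j^{3/5}+y_je^{-j/2}\big).
\end{equation}
Now $e^{-j/2}\to0$ uniformly over high levels. So there is $\Xi_n'=O_P(1)$ such that, with probability tending to one, the remainder in \eqref{score} is at most $y_j/16+\Xi_n'$ in absolute value. Therefore
\begin{equation}\label{crude}
-y_j/2-\Xi_n'\le\log R(j,F)\le-y_j/16+\Xi_n' .
\end{equation}

\emph{Step 3: the level.} Let $Z_j$ be the integral of $R$ with respect to $w$ over level $j$. Define the integer $j_*$ by $e^{-1}\log n<y_{j_*}\le\log n$. Then $j_*=\log n-\log\log n+O_P(1)$, so $\frac12\log n\le j_*\le\log n$ with probability tending to one. By \eqref{crude}, for $d\ge1$,
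\[
\log(Z_{j_*+d}/Z_{j_*})\le-(d-\tfrac12)\log n+2\Xi_n' .
\]
For $d\ge8$ with $j_*-d$ high,
\[
\log(Z_{j_*-d}/Z_{j_*})\le\big(2d+\tfrac12-e^{d-1}/16\big)\log n+2\Xi_n'\le-d\log n+2\Xi_n' .
\]
Let $w_n$ be the probability measure proportional to $\one\{j\text{ high}\}R\,\d w$. Summing the exponentials of these bounds shows that
\begin{equation}\label{level}
w_n(j_*-8\le j\le j_*)\to1\quad\text{in probability.}
\end{equation}
On these levels, $y_j\asymp\log n$, $e^{-j}\le C\log n/n$ and $j/\log n\to1$.

By \eqref{crude} we also have $Z_{j_*}\ge e^{-2\log^2n}$ with probability tending to one. Take $\delta$ from \eqref{poly} and apply Proposition~\ref{prop:factor}(i) with $\delta/2$. The error $\exp(-n^{1-\delta/2})$ is negligible compared with $Z_{j_*}\int L\,\d\pi$. Hence the total variation distance between the posterior of $(M,g,\theta)$ and the product
\[
\pi(\cdot\mid N,Y)\otimes w_n
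\]
tends to zero in probability. In particular, $\|Mg-\lambda_0\|_1\le Jv_n$ a posteriori.

\emph{Step 4: the function $F$.} Fix one of the levels in \eqref{level}, and choose $F_*\in\mathcal D_j$ with $\|F_*-\hat F\|_2^2\le2j^{-1/2}$. If $\|F-\hat F\|_2>(\log n)^{-1/6}$, then \eqref{score} gives
\[
\log R(j,F)-\log R(j,F_*)\le-C^{-1}(\log n)^{2/3}+O_P\big((\log n)^{3/5}\big).
\]
There are only $\exp(O(\sqrt{\log n}))$ such $F$, each with the same prior weight as $F_*$. Thus $\|F-\hat F\|_2\le(\log n)^{-1/6}$ a posteriori.

\emph{Step 5: conclusion.} By \eqref{elementary}, \eqref{empirical} and Steps 3 and 4, the distance from $(M,G,F)$ to $z_0$ is a posteriori at most $Cj^{-1/6}$. Since $j^{1/7-1/6}\to0$ and $\kappa_j(z_0)\to\kappa(z_0)$, for every $\epsilon>0$ we have
\[
|\kappa_j(M,G,F)-\kappa(z_0)|\le\epsilon\quad\text{a posteriori.}
\]
Also, \eqref{error} and $v_n\ge\sqrt{\log n/n}$ give
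\[
\big|\,\|\lambda-\lambda_0\|_1-M_0\sigma\,\big|\le Cv_n\quad\text{a posteriori.}
\]
It remains to read off $\sigma$ from \eqref{choice}. In case (a), a posteriori $\sigma\le e^{-j/2}\le Cv_n$. In case (b), a posteriori $\sigma=1/2$. In case (c), for every $\epsilon>0$, a posteriori $n^{-\kappa(z_0)-\epsilon}\le\sigma\le n^{-\kappa(z_0)+\epsilon}$, and taking $\epsilon<\delta'$ shows that $v_n$ is negligible compared with $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(i) Choose $\epsilon$ so small that $B((1-\epsilon)m_1)^\gamma>A((1+\epsilon)m_2)^\gamma$. Apply Proposition~\ref{prop:compare} with
\[
U_n=\{f:\|f-\bar\lambda_0\|_1>Jv_{k_1}\},\qquad b_n=e^{-Bk_1^\gamma},\qquad b_n'=e^{-Ak_2^\gamma}.
\]
With probability tending to one, the posterior mass of $\{\bar\lambda\in U_n\}$ is at most $n^2b_n/b_n'$, which tends to zero. Since $v_{k_1}\le Cv_n$, the bound on $|M-M_0|$ gives contraction at rate $v_n$. The bound $\int L\,\d\pi\ge b_n'/n$ gives \eqref{poly}.

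(ii) We build two competing components. The good one pays a penalty where the exposure is largest, and the bad one where it is smallest.

Choose $0<A_1<A$ and $A_2>B$ with $A_2/A_1<(\max\mu/\min\mu)^\gamma$. Let $I_1$ and $I_2$ be dyadic intervals near a maximum point and a minimum point of $\mu$, respectively. Put $p_l=\int_{I_l}\bar\lambda_0>0$ and $\mu_l=p_l^{-1}\int_{I_l}\mu\bar\lambda_0$. By continuity, we can choose the intervals so that
\begin{equation}\label{reversal}
A_1\mu_1^\gamma>A_2\mu_2^\gamma .
\end{equation}
Apply the construction to $\pi=\pi_M\otimes\delta_{\bar\lambda_0}$, taking every $q_j$ so large that $I_1$ and $I_2$ are unions of cells. Let $\theta=(l,u)$, where $l$ is uniform on $\{1,2\}$ and
\[
w(u\le x\mid l)=\exp\{-d_l(x^{-p}-e^p)\},\qquad 0<x\le e^{-1},\quad p=\frac{\gamma}{1-\gamma}.
\]
The constants $d_l>0$ are fixed below. Set
\[
j=\lfloor\log(1/u)\rfloor,\qquad a=(ue^j)^{1/2}\one_{I_l},\qquad \sigma=\tfrac12\one\{l=2\}.
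\]
Since $e^{-1}<ue^j\le1$, the requirements of the construction hold. The resulting prior has the form $\pi_M\otimes\pi_1^*$.

The number of points in $I_l$, divided by $n$, converges in probability to a limit $h_l$. This limit is $p_l$ in the density model and $M_0\mu_lp_l$ in the Aalen model. By Proposition~\ref{prop:factor}(ii), for every $\epsilon>0$ and uniformly over $\theta$ of high level,
\begin{equation}\label{race}
\big|\log R(l,u)+\tfrac12h_lnu\big|\le\epsilon nu+O_P(1).
\end{equation}
We have $\min_{x>0}(tx+d_lx^{-p})=c_\gamma d_l^{1-\gamma}t^\gamma$, where $c_\gamma>0$ depends only on $\gamma$. For $t\asymp n$, the minimizer $x_*$ is of order $n^{\gamma-1}$, so all $u\le x_*$ have high level. It follows that
\[
-\log\int\one\{j\text{ high}\}e^{-tu}\,w(\d u\mid l)\sim c_\gamma d_l^{1-\gamma}t^\gamma .
\]
Indeed, the integral is at least $e^{-tx_*}w(u\le x_*\mid l)$. It is at most
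\[
\int_0^\infty te^{-tx}\,w(u\le x\mid l)\,\d x\le Ct\exp(-c_\gamma d_l^{1-\gamma}t^\gamma)+e^{-t/e}.
\]
Fix $d_l$ by $c_\gamma d_l^{1-\gamma}(p_l/2)^\gamma=A_l$. Let $W_l$ be the integral of $\one\{j\text{ high}\}R$ with respect to $w$ over component $l$. Letting $\epsilon\downarrow0$ in \eqref{race}, we find that, in probability,
\begin{equation}\label{exponents}
-n^{-\gamma}\log W_l\to
\begin{cases}
A_l&\text{in the density model,}\\
A_l(M_0\mu_l)^\gamma&\text{in the Aalen model.}
\end{cases}
\end{equation}
We now use Proposition~\ref{prop:factor}(i) with $\delta<1-\gamma$, so that its error is negligible on this scale.

In the density model $\int L\,\d\pi=1$. So \eqref{exponents} and $A_1<A$ give the first half of \eqref{type}. By \eqref{error}, for large $n$, a draw of high level with $\|f-\bar\lambda_0\|_1>Jv_n$ has either $l=2$, or $l=1$ and $u\ge J^2v_n^2/12$. Draws of the first kind contribute at most $W_2$, and $A_2>B$. By \eqref{race}, those of the second kind contribute at most $\exp(-p_1J^2n^\gamma/48+O_P(1))$. For large $J$ this gives the second half of \eqref{type}.

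In the Aalen model, Proposition~\ref{prop:compare} gives $\int L\,\d\pi\ge1/n$ with probability tending to one. By \eqref{reversal} and \eqref{exponents}, a posteriori $l=2$ and $j$ is high. Then $\|f-\bar\lambda_0\|_1\ge1/2-o(1)$ by \eqref{amplitude} and \eqref{osc}, and \eqref{elementary} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The set $\mathcal C=\{(M,G,F):F=G\}$ is closed, and $z_0\in\mathcal C$ if and only if $\mu$ is almost everywhere constant. Apply Theorem~\ref{th:universal} with $\pi_1$ from Lemma~\ref{lem:base} and $\kappa=2\one_{\mathcal C}-1$. The prior $\pi_1^*$ is the same for every mass prior, including the point mass at $1$ used in the density model. This gives (a) and (b). Replacing $\kappa$ by $-\kappa$ gives the last assertion.

For (c), take the atom $g$ of Lemma~\ref{lem:base}(a), the level $j=\lceil2\log(1/\epsilon)\rceil$, and $F\in\mathcal D_j$ with $\|F-G_0\|_2\le2j^{-1/4}$. As $\epsilon\to0$, the Lipschitz bound gives $\kappa_j(1,G,F)\to\kappa(1,G_0,G_0)=1$. Hence $\sigma\le e^{-j/2}\le\epsilon$ for small $\epsilon$.

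Moreover, $|\log(H_jg/H_j\bar\lambda_0)|\le\epsilon$ and $|\log(H_j\bar\lambda_0/\bar\lambda_0)|\le Cq_j^{-(\alpha\wedge1)}$. By \eqref{construction}, $\|\log(f/\bar\lambda_0)\|_\infty\le C\epsilon$ for every $\zeta$. The triple $(g,j,F)$ has prior mass at least $\exp(-C\epsilon^{-1/\alpha}-Cj^2)$. Rescaling $\epsilon$ proves (c).
\end{proof}

\section{Auxiliary results}\label{sec:aux}

We use two lemmas, proved in Section~\ref{sec:app}. Recall that in Aalen models the bounds in \eqref{bounds} now hold surely.

\begin{lem}\label{lem:sandwich}
In an Aalen model, on an extension of the probability space, there are Poisson processes $N^-\subset N\subset N^+$ with intensities $m_1n\lambda_0$ and $m_2n\lambda_0$. Their likelihood ratios $L^-$ and $L^+$ satisfy, for every $\lambda\in\mathcal F$,
\[
\E[L(\lambda)\mid N^-]=L^-(\lambda),\qquad \E[L^+(\lambda)\mid N,Y]=L(\lambda).
\]
\end{lem}

For $g\in\mathcal F_1$, write $Q(g)=\prod_{i\le K}g(X_i)/\bar\lambda_0(X_i)$.

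\begin{lem}\label{lem:tests}
In an Aalen model or in the density model, there are constants $C,c>0$ with the following properties.
\begin{itemize}
\item[(a)] For all $g,h\in\mathcal F_1$, we have $\E Q(g)\le e^{Cn}$ and $\E|Q(g)-Q(h)|\le e^{Cn}\|g-h\|_1$.
\item[(b)] Let $|\psi|\le1$ and $0<\eta\le1$. If $\nu$ is a measure of mass at most one on $\{\lambda:\int\psi(\bar\lambda-\bar\lambda_0)\ge\eta\}$, then
\[
\P\Big(\int L\,\d\nu>e^{-cn\eta^2}\Big)\le3e^{-cn\eta^2}.
\]
\end{itemize}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
\emph{Low levels.} We claim that there are $c_1\in(0,1]$ and functions $|\psi_j|\le1$ such that
\begin{equation}\label{separation}
\int\psi_j(f-\bar\lambda_0)\ge c_1e^{-j/2}
\end{equation}
for every $j$ and almost every draw $f$ of level $j$. By \eqref{construction},
\[
\int r_jf=e^{-j/2}\int ag\ge c_0e^{-j/2}.
\]
If $\lambda_0$ is non-increasing, then $\int r_j\bar\lambda_0\le0$ and we take $\psi_j=r_j$.

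Otherwise $\lambda_0$ is continuous and not constant. Since $|\int r_j\bar\lambda_0|\le C\tau_j^\beta$, the choice $\psi_j=r_j$ works for all but finitely many $j$. For each remaining $j$, let $h$ be the average of $\bar\lambda_0$ over the quarter-cells. As $f$ is constant on each quarter-cell,
\[
\int(h-\bar\lambda_0)(f-\bar\lambda_0)=\|h-\bar\lambda_0\|_2^2>0 .
\]
We take for $\psi_j$ a positive multiple of $h-\bar\lambda_0$, and decrease $c_1$ if necessary. This proves \eqref{separation}.

Apply Lemma~\ref{lem:tests}(b) to each low level, with $\eta=c_1e^{-\sqrt{\log n}/2}$. There are at most $\sqrt{\log n}$ such levels, and $n\eta^2=n^{1-o(1)}$. So their contribution to the integral in (i) is at most $\frac12e^{-n^{1-\delta}}$ with probability tending to one.

\emph{High levels.} The expected number of pairs of points that share a cell of level $j$ is at most $Cn^2/q_j$. This follows from the boundedness of $\lambda_0$ and, in Aalen models, from $N\subset N^+$. Hence, for a large constant $C_1$, the following event $\Gamma_n$ has probability tending to one:
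\[
K\le C_1n,\qquad \TV(Y)\le n^2,\qquad\text{no cell of high level contains two points.}
\]
On $\Gamma_n$ and at a high level, the signs $\zeta(X_i)$ are independent under $E_\zeta$. Therefore
\begin{equation}\label{invisible}
E_\zeta Q(f)=Q(H_jg)R(\theta),\qquad R(\theta)\le2^K\le e^{Cn}.
\end{equation}
For any density $h$, we have $L(Mh)=Q(h)\Psi_M(\int hY)$, where
\[
\Psi_M(y)=(M/M_0)^K\exp\Big(-My+\int\lambda_0Y\Big).
\]
On $\Gamma_n$, for all $M>0$ and $y\ge m_1n$,
\[
\Psi_M(y)+|\Psi_M'(y)|\le\Big\{e^{m_2M_0}\sup_{x>0}(1+x)(1+x/M_0)^{C_1}e^{-m_1x}\Big\}^n\le e^{Cn}.
\]
Since $f-g$ has integral zero over each cell,
\[
\Big|\int(f-g)Y\Big|\le\sum_{\text{cells }I}\osc_IY\int_I|f-g|\le2n^2\omega_j(g).
\]
Together with \eqref{invisible}, these bounds give, on $\Gamma_n$,
\[
\big|E_\zeta L(Mf)-L(Mg)R(\theta)\big|\le e^{Cn}\big\{\omega_j(g)Q(H_jg)+|Q(H_jg)-Q(g)|\big\}.
\]
By Lemma~\ref{lem:tests}(a), the right side has expectation at most $e^{Cn}\omega_j(g)$. By \eqref{tau}, its integral over the high levels has expectation at most $e^{Cn-n^2}$. Markov's inequality completes the proof of (i).

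\emph{Expansion of $R$.} For $|u|\le e^{-1/2}$ we have $|\log(1+u)-u+u^2/2|\le|u|^3$. Since $K=O_P(n)$, the cubic terms contribute $O_P(1)x_je^{-j/2}$. For the linear term, summation by parts gives
\[
\Big|\sum_ia(X_i)r_j(X_i)\Big|\le3\sup_t\Big|\sum_{X_i\le t}r_j(X_i)\Big|\le3(D_j+D_j'),
\]
where
\[
D_j=\sup_t\Big|\sum_{X_i\le t}r_j(X_i)-\int_0^tr_jY\lambda_0\Big|,\qquad
D_j'=\sup_t\Big|\int_0^tr_jY\lambda_0\Big|.
\]
Because $r_j$ has mean zero on each cell, \eqref{osc} implies $D_j'\le C(n+\TV(Y))q_j^{-\beta}$. This is $o_P(1)$ uniformly over high levels.

Next, $\E D_j^2\le Cn$ uniformly in $j$. In Aalen models this is Doob's inequality. In the density model it follows from the DKW inequality for the variables $r_j(X_i)X_i$. Since $\log x_j=\log n-j$, the series
\[
\sum_{j\ge1}\frac{D_j^2}{n(1+|\log x_j|)^2}
\]
has bounded expectation. Hence, uniformly in $j$,
\[
e^{-j/2}D_j\le O_P(1)\sqrt{x_j}\,(1+|\log x_j|)\le O_P(1)(1+x_j^{3/5}).
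\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
We repeatedly use the conditional Markov inequality: a non-negative variable exceeds $t$ times its conditional expectation with probability at most $1/t$.

Let $K^-$ and $K^+$ be the numbers of points of $N^-$ and $N^+$. Then $K^-\ge k_1$ and $K^+\le k_2$ with probability tending to one. In law, $N^\pm$ consists of the first $K^\pm$ terms of an i.i.d.\ sequence with density $\bar\lambda_0$, independent of $K^\pm$. In these representations,
\[
\int_{\{\bar\lambda\in U_n\}}L^-\d\pi=Z^-\mathcal E_{K^-}(U_n),\qquad
\int L^+\d\pi=Z^+\mathcal E_{K^+}(\mathcal F_1).
\]
Here $Z^-=\int(M/M_0)^{K^-}e^{-m_1n(M-M_0)}\d\pi_M$, and $Z^+$ is defined likewise with $K^+$ and $m_2$. We have $\E Z^-=1$. Restricting the integral to $|M-M_0|\le n^{-1/2}$, where the logarithm of the integrand is uniformly $O_P(1)$, shows that $1/Z^+=O_P(\sqrt n)$.

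For a fixed set $U$, the sequence $k\mapsto\mathcal E_k(U)$ is a martingale. Hence $\mathcal E_{K^-}(U_n)=O_P(b_n)$ and $b_n'/\mathcal E_{K^+}(\mathcal F_1)=O_P(1)$. Integrating the identities of Lemma~\ref{lem:sandwich} with respect to $\pi$, we conclude that
\[
\int_{\{\bar\lambda\in U_n\}}L\,\d\pi=O_P(b_n),\qquad
\frac{b_n'}{\int L\,\d\pi}=O_P(\sqrt n).
\]
This proves the two displayed bounds of the proposition.

For the mass, put $\hat M=K/\int\bar\lambda Y$ and $\phi(x)=x-1-\log x$. Given $\bar\lambda$, the posterior of $M$ is proportional to $e^{-K\phi(M/\hat M)}\d\pi_M(M)$. With probability tending to one, $K/n$ and $\hat M$ lie in a fixed compact subset of $(0,\infty)$, for all $\bar\lambda$. The normalizing constant is then at least $C^{-1}n^{-1/2}$. On $\{|M-\hat M|>n^{-1/2}\log n\}$, the integrand is at most $e^{-\log^2n/C}$. So $|M-\hat M|\le n^{-1/2}\log n$ a posteriori. Finally,
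\[
|\hat M-M_0|\le\frac{|K-\int\lambda_0Y|}{m_1n}+\frac{m_2M_0}{m_1}\|\bar\lambda-\bar\lambda_0\|_1,
\]
and the first term on the right is $O_P(n^{-1/2})$.
\end{proof}

\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
The construction is classical thinning; see \cite{ogata}. We use two standard facts from \cite[Chapters II and VIII]{bremaud}. By Watanabe's theorem, a counting process with a deterministic integrable intensity is a Poisson process. By Girsanov's theorem, if $\E L(\lambda)=1$, then changing the measure by $L(\lambda)$ multiplies the intensity of $N$, with or without independent marks, by $\lambda/\lambda_0$.

Take an independent Poisson measure on $[0,1]\times[0,m_2n]$ with intensity $\lambda_0(t)\,\d t\,\d x$. Obtain $N^+$ by adding to $N$ the times of its points with $x>Y_t$. In the enlarged filtration $N^+$ has intensity $m_2n\lambda_0$, so it is a Poisson process. Given $(N,Y)$, the added points form a Poisson process with intensity $(m_2n-Y)\lambda_0$. The product of $\lambda/\lambda_0$ over these points therefore has conditional mean
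\[
\exp\int(\lambda-\lambda_0)(m_2n-Y).
\]
This gives $\E[L^+(\lambda)\mid N,Y]=L(\lambda)$, and in particular $\E L(\lambda)=1$.

Next, give each $X_i$ an independent uniform mark in $[0,1]$, revealed at time $X_i$. Let $N^-$ consist of the points whose mark is at most $m_1n/Y_{X_i}$. Its intensity is $m_1n\lambda_0$ under $\P$ and $m_1n\lambda$ under $L(\lambda)\,\d\P$. So it is a Poisson process under both measures. The ratio of its two laws is $L^-(\lambda)$, which means that $\E[L(\lambda)\mid N^-]=L^-(\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
(a) In the density model, $\E Q(g)=1$ and $\E|Q(g)-Q(h)|\le n\|g-h\|_1$. In an Aalen model, put $u=1+g/\bar\lambda_0$ and $v=|g-h|/\bar\lambda_0$. Expanding the products and using $N\subset N^+$ and $u\ge1$, we get
\[
Q(g)\le\prod_{x\in N^+}u(x),\qquad
|Q(g)-Q(h)|\le\prod_{x\in N^+}(u+v)(x)-\prod_{x\in N^+}u(x).
\]
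The right sides have expectations $e^{m_2M_0n}$ and $e^{m_2M_0n}(e^{m_2M_0n\|g-h\|_1}-1)$. Since $\|g-h\|_1\le2$, this proves (a).

(b) In an Aalen model let $k=m_1M_0n/2$. In the density model let $k=n$ and $N^-=N$. Let $\Omega_n$ be the event that $N^-$ has at least $k$ points and that the average of $\psi$ over them is less than $\int\psi\bar\lambda_0+\eta/2$.

Apply Hoeffding's inequality conditionally on the number of points. Together with the Poisson lower tail bound and Lemma~\ref{lem:sandwich}, it gives
\[
\P(\Omega_n^c)\le e^{-k/4}+e^{-k\eta^2/8},\qquad
\E[\one_{\Omega_n}L(\lambda)]=\E[\one_{\Omega_n}L^-(\lambda)]\le e^{-k\eta^2/8}
\]
for $\nu$-almost every $\lambda$, whatever its mass. Integrate the second bound with respect to $\nu$ and apply Markov's inequality at $e^{-k\eta^2/16}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
We code functions by finite differences, in the manner of \cite{kt}, and use prior weights with summable square roots, as in \cite{bc,walker}.

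Let $d,m,b$ be positive integers with $d$ dividing $m$, and let $\xi_0,\dots,\xi_m$ be integers. On each interval $[ld/m,(l+1)d/m]$, interpolate the values $\xi_i/b$ at the nodes $i/m$ by a polynomial of degree at most $d$. Exponentiate and normalize to obtain a density. This density is determined by the word
\[
(d,\ m,\ b,\ \xi_0,\dots,\xi_{d-1},\ \Delta^d\xi_0,\dots,\Delta^d\xi_{m-d}),
\]
where $\Delta$ is the forward difference. Give the word $(x_1,\dots,x_r)$ a prior weight proportional to $\prod_i\{10(1+x_i^2)\}^{-2}$. Since $\sum_{x\in\mathbb Z}\{10(1+x^2)\}^{-1}<1$, this defines a prior $\pi_1$ with $\sum_g\pi_1\{g\}^{1/2}<\infty$.

(a) Take $d=\lceil\alpha\rceil$, $b=\lceil m^\alpha\rceil$ and $\xi_i=\lfloor b\log\bar\lambda_0(i/m)\rfloor$. The function $\log\bar\lambda_0$ has H\"older regularity $\alpha$. By Taylor's formula, the interpolation error is at most $Cm^{-\alpha}$, and $|\Delta^d\xi_i|\le Cbm^{-\alpha}+2^d\le C$. The other $d+3$ entries of the word grow polynomially in $m$. So the word has weight at least $e^{-Cm}$, and its density satisfies $\|\log(g/\bar\lambda_0)\|_\infty\le Cm^{-\alpha}$. Choosing $m$ of order $\epsilon^{-1/\alpha}$ proves (a).

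(b) Let $\gamma=1/(2\alpha+1)$, so that $v_n^{-1/\alpha}=nv_n^2=n^\gamma$. Take the atom $g$ of (a) with $\epsilon=v_n$. The variable $\log(g/\bar\lambda_0)(X_1)$ has mean at least $-v_n^2$ and variance at most $v_n^2$. By Chebyshev's inequality, $Q(g)\ge e^{-2n^\gamma}$ with probability tending to one. This gives the first half of \eqref{type} for some $A$.

Let $U=\{g:\|g-\bar\lambda_0\|_1>Jv_n\}$. Since $\int\sqrt{g\bar\lambda_0}\le1-\|g-\bar\lambda_0\|_1^2/8$,
\[
\E\,\mathcal E_n(U)^{1/2}\le\sum_{g\in U}\pi_1\{g\}^{1/2}\Big(\int\sqrt{g\bar\lambda_0}\Big)^n\le Ce^{-J^2n^\gamma/8}.
\]
Markov's inequality gives the second half of \eqref{type} whenever $J^2>4B$.
\end{proof}

\end{document}
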